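# Exact convergence rate and penalty growth of augmented Lagrangians with adaptive precision control for equality constrained quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the augmented Lagrangian method for strictly convex quadratic programs with linearly independent equality constraints. The inner iterations stop when the norm of the gradient is at most $M$ times the norm of the feasibility error. For each problem and each $M>0$, the worst case over all inner iterates that pass this test is governed by two numbers $a<b$ that do not depend on the penalty parameter $\rho>0$.

If $\rho>-a$, one update multiplies the error of the multipliers by at most $\max\{|a|/(\rho+a),\,b/(\rho+b)\}$, in an explicit norm common to all $\rho$. No norm gives a smaller factor. For every nondecreasing sequence of such penalties and every initial multiplier, the product of these factors gives the worst error up to constants.

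We also treat the penalty rule of Dostál, Friedlander and Santos, with growth factor $\beta$ and initial value $\rho_0$. If $\rho_0>-a$, the largest penalty reachable from an initial error at most $E$ is $b\exp\sqrt{2\ln\beta\ln E}$, within a factor $\sqrt\beta+o(1)$ as $E\to\infty$. If $\rho_0\le -a$, no bound is uniform in the inner iterates.

**AMS classification:** Primary 90C20; Secondary 65K05

**Key words and phrases:** Quadratic programming, inexact augmented Lagrangians, worst-case rate of convergence, penalty parameter

## 1 Introduction

Consider the problem

$$\begin{array}{ll}\text{minimize} & h(x)=\frac12x^TBx-c^Tx\\ \text{subject to} & Dx=d,\end{array}\tag{1.1}$$

where $B\in\mathbb R^{p\times p}$ is symmetric positive definite and $D\in\mathbb R^{m\times p}$ has rank $m\ge1$. Large problems of this form arise in domain decomposition and in contact mechanics [4].

The method of Hestenes [11] and Powell [16] alternates between minimizing

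$$L(x,\mu,\rho)=h(x)+\mu^T(Dx-d)+\frac\rho2\|Dx-d\|^2$$

in $x$ and replacing $\mu$ by $\mu+\rho(Dx-d)$. Here $\rho>0$, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. When the minimization is iterative, its precision is measured by the gradient

$$g(x,\mu,\rho)=Bx-c+D^T\mu+\rho D^T(Dx-d).$$

We fix $M>0$ and call $x$ *admissible* for $(\mu,\rho)$ if

$$\|g(x,\mu,\rho)\|\le M\|Dx-d\|.\tag{1.2}$$

For exact minimization, the rate of convergence and the best step length are classical [2, Chapter 2]; see [9] for recent estimates. Tests that compare the gradient with the feasibility error were analysed by Bertsekas [1], Kort and Bertsekas [13], Rockafellar [17] and Hager [10]. In particular, the rate of the exact method is preserved if the constant in the test is driven to zero [1, 2].

Dostál, Friedlander and Santos [5] kept $M$ fixed and arbitrary. They proved that their algorithm converges, that the penalty parameter is bounded in each run, and that for large $\rho$ an update multiplies the error of the multipliers by at most $C/\rho$. Corrections were published in [6], and we discuss the constants of [5] in Section 4. Dostál's semi-monotonic variant [3, 4] rests on the increase of $L$ for $\rho\ge M^2/\lambda_{\min}(B)$. Dostál, Horák and Vodstrčil [7] proved R-linear convergence of a version that adapts $M$. For the criterion of Eckstein and Silva [8], which implies (1.2) with $M<1$, Zhao and Chen [18] obtained a local factor of order $1/\rho$ for sufficiently large $\rho$.

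These results for nonvanishing tolerances are sufficient conditions and upper bounds. We determine the worst case under (1.2) for each individual problem. Let $a$ and $b$ be the smallest and the largest real solutions $t$ of

$$M\,\|D(B-tD^TD)^{-1}\|=1,\tag{1.3}$$

and for positive $\rho>-a$ put

$$q(\rho)=\max\left\{\frac{|a|}{\rho+a},\ \frac{b}{\rho+b}\right\}.\tag{1.4}$$

We prove that $q(\rho)$ is a valid one-step factor in an explicit norm, and that no estimate based on (1.2) alone can give a smaller factor in any norm. This is the optimal form of the rate estimates in [5, Theorems 2.3 and 3.3]. Our norm does not depend on $\rho$, so the estimates can be multiplied while the penalty changes. This gives matching upper and lower bounds for nondecreasing penalties, and a sharp quantitative version of the boundedness theorem [5, Theorem 3.4]. Worst cases are always taken over all admissible inner iterates, and a particular inner solver may do better.

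Two ideas are borrowed from control theory. The first is to regard a relative error as a norm-bounded perturbation and to seek a common quadratic Lyapunov function [12]; it was applied to optimization algorithms in [14]. The second is that symmetry of the unperturbed matrix can lead to closed formulas, as it does in a different problem of Lidström and Rantzer [15]. Our proofs use no result of these papers or of [5].

Section 2 contains the algorithm and the one-step estimate, followed by the best Euclidean constant for orthonormal constraints and given spectral bounds on $B$. Section 3 treats variable penalties and their growth. Section 4 gives examples, and Section 5 some closing remarks.

We use the following notation:

- $(\widehat x,\widehat\mu)$ is the Kuhn–Tucker pair of (1.1).
- $z=x-\widehat x$, $e=\mu-\widehat\mu$, $v=Dx-d=Dz$ and $r=g(x,\mu,\rho)$. A superscript $k$ refers to iteration $k$.
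- $\beta_1$ and $\beta_m$ are the least and the greatest eigenvalue of $DB^{-1}D^T$. The spectrum of $B$ lies in $[\lambda,\Lambda]$, where $\lambda>0$.
- $A=(DB^{-1}D^T)^{-1}$, $F=ADB^{-1}$, $W=M^2FF^T$ and $\omega=M/\|D\|$.
- $X\preceq Y$ means that $Y-X$ is positive semidefinite.

## 2 The Algorithm and the Optimal Estimate of the Multipliers

We recall the algorithm of [5].

**Algorithm 2.1.** Choose $\eta_0>0$, $\alpha\in(0,1)$, $\beta>1$, $M>0$, $\rho_0>0$ and $\mu^0\in\mathbb R^m$. For $k=0,1,\dots$ do the following.

*Step 1.* Choose any $x^k$ that is admissible for $(\mu^k,\rho_k)$.

*Step 2.* Put $\mu^{k+1}=\mu^k+\rho_k(Dx^k-d)$.

*Step 3.* If $\|Dx^k-d\|\le\eta_k$, put $\rho_{k+1}=\rho_k$ and $\eta_{k+1}=\alpha\eta_k$. Otherwise put $\rho_{k+1}=\beta\rho_k$ and $\eta_{k+1}=\eta_k$.

Step 1 can always be carried out, since the exact minimizer is admissible. Any sequence generated in this way is called a *run*.

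We first show that $a$ and $b$ are well defined. For real $t\notin[\beta_m^{-1},\beta_1^{-1}]$ let

$$\phi(t)=M\|(A-tI)^{-1}F\|.$$

Since $F(B-tD^TD)=(A-tI)D$, this is the left-hand side of (1.3).

**Lemma 2.2.** *The function $\phi$ increases strictly from $0$ to $\infty$ on $(-\infty,\beta_m^{-1})$ and decreases strictly from $\infty$ to $0$ on $(\beta_1^{-1},\infty)$. Hence $\phi(t)=1$ has exactly one solution $a$ in the first interval and exactly one solution $b$ in the second. Moreover, $|a|<b$ and*

$$\omega^2I\preceq W,\qquad W\preceq(A-aI)^2,\qquad W\preceq(bI-A)^2,\tag{2.1}$$

$$(a+\omega)I\preceq A\preceq(b-\omega)I.\tag{2.2}$$

**Proof:** From $DF^T=I$ we get $\|y\|\le\|D\|\,\|F^Ty\|$ for all $y$, which is the first inequality in (2.1). The number $\phi(t)^2$ is the largest eigenvalue of each of the matrices

$$M^2F^T(A-tI)^{-2}F\qquad\text{and}\qquad(A-tI)^{-1}W(A-tI)^{-1}.$$

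The first matrix shows that $\phi(t)<\phi(t')$ whenever every eigenvalue of $A$ is strictly closer to $t'$ than to $t$. This gives the monotonicity. The second shows that $\phi(t)\ge\omega\|(A-tI)^{-1}\|$, which gives the infinite limits. Clearly $\phi(t)\to0$ as $|t|\to\infty$.

Since $A$ is positive definite, $\phi(-b)<\phi(b)=1$. Thus $-b<a<b$. For $t=a$ and $t=b$ the second matrix is $\preceq I$, which completes (2.1). Finally, $A-aI$ and $bI-A$ are positive definite and their squares are $\succeq\omega^2I$. This gives (2.2). $\square$

Define

$$Q=(A-aI)(bI-A)+W,\qquad\|y\|_*=(y^TQ^{-1}y)^{1/2},\qquad\kappa=\sqrt{\frac{b-a}{2\omega}}.\tag{2.3}$$

The matrix $Q$ is symmetric positive definite and depends only on $B$, $D$ and $M$. We write $\langle\cdot,\cdot\rangle_*$ for the corresponding inner product, and use $\|\cdot\|_*$ also for the induced matrix norm.

The main estimate allows any step length $\sigma$ in the update. For positive $\rho>-a$ let

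$$q(\rho,\sigma)=\max_{t\in\{a,b\}}\left|1-\frac{\sigma}{\rho+t}\right|,$$

so that $q(\rho,\rho)=q(\rho)$.

**Theorem 2.3.** *Let $\rho>0$, $\sigma>0$ and $\mu^+=\mu+\sigma(Dx-d)$.*

*(i) If $\rho>-a$, then for every $\mu$ and every $x$ admissible for $(\mu,\rho)$,*

$$\|\mu^+-\widehat\mu\|_*\le q(\rho,\sigma)\,\|\mu-\widehat\mu\|_*,\qquad\|Dx-d\|_*\le\frac{\|\mu-\widehat\mu\|_*}{\rho+a}.\tag{2.4}$$

*(ii) For each $t\in\{a,b\}$ there is a unit vector $u_t$, independent of $\rho$ and $\sigma$, with the following property. If $\rho>-a$ and $\mu-\widehat\mu$ is a multiple of $u_t$, then some admissible $x$ gives*

$$\mu^+-\widehat\mu=\Big(1-\frac{\sigma}{\rho+t}\Big)(\mu-\widehat\mu).$$

*Hence no factor smaller than $q(\rho,\sigma)$ is valid in any norm.*

*(iii) If $\rho\le-a$, then for every $\mu$ both $\|Dx-d\|$ and $\|\mu^+-\widehat\mu\|$ are unbounded on the set of admissible $x$.*

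We prepare the proof with two lemmas on the family of matrices

$$\mathcal K=\{A-F\Delta:\ \Delta\in\mathbb R^{p\times m},\ \|\Delta\|\le M\}.$$

The first describes all possible outcomes of Step 1.

**Lemma 2.4.** *Let $\rho>0$ and $\mu\in\mathbb R^m$. The map $x\mapsto r$ is a bijection of $\mathbb R^p$, and*

$$(A+\rho I)v=Fr-e.\tag{2.5}$$

*A vector $v$ is the feasibility error of an admissible $x$ if and only if*

$$(K+\rho I)v=-e\quad\text{for some }K\in\mathcal K.\tag{2.6}$$

*Every admissible $x$ satisfies*

$$\|x-\widehat x\|\le(M/\lambda+\|F\|)\,\|v\|.\tag{2.7}$$

**Proof:** The map is affine with the nonsingular matrix $B+\rho D^TD$. By the Kuhn–Tucker conditions,

$$r=Bz+D^T(e+\rho v).\tag{2.8}$$

Multiplying by $F$ and using $FB=AD$ and $FD^T=I$, we obtain (2.5).

Let $x$ be admissible. Put $\Delta=rv^T/\|v\|^2$ if $v\neq0$. If $v=0$, then $r=0$ and we put $\Delta=0$. In both cases $r=\Delta v$ and $\|\Delta\|\le M$, so (2.5) becomes (2.6).

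Conversely, let (2.6) hold with $K=A-F\Delta$, and let $x$ be the point whose gradient is $\Delta v$. By (2.5), its feasibility error $v'$ satisfies

$$(A+\rho I)v'=F\Delta v-e=(A+\rho I)v.$$

Thus $v'=v$, and $x$ is admissible.

Finally, (2.5) and (2.8) give $z=(B^{-1}-B^{-1}D^TADB^{-1})r+F^Tv$. The matrix in parentheses has the form $B^{-1/2}\Pi B^{-1/2}$ with an orthogonal projector $\Pi$. Its norm is therefore at most $1/\lambda$, and (2.7) follows. $\square$

The matrices in $\mathcal K$ need not be symmetric and need not commute. Nevertheless, in the norm (2.3) they all obey the bound that holds for a symmetric matrix with spectrum in $[a,b]$.

**Lemma 2.5.** *Every $K\in\mathcal K$ satisfies*

$$\Big\|K-\frac{a+b}2I\Big\|_*\le\frac{b-a}2.\tag{2.9}$$

*Each $t\in\{a,b\}$ is an eigenvalue of some $K_t\in\mathcal K$. Moreover, for $y,y'\in\mathbb R^m$ and $s\ge0$,*

$$\|y\|_*\le s\|y'\|_*\quad\text{implies}\quad\|y\|\le\kappa s\|y'\|.\tag{2.10}$$

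**Proof:** Put

$$\ell=b-a,\quad U=A-aI,\quad V=bI-A,\quad X=K-aI,\quad Y=bI-K.$$

Then $UV=VU$ and $Q=UV+W$. Direct multiplication gives

$$X+Y=\ell I,\qquad XV-YU=\ell(K-A).$$

Consequently,

$$\begin{aligned}\ell^2W&=XWX^T+YWY^T+XWY^T+YWX^T,\\ \ell^2(K-A)(K-A)^T&=XV^2X^T+YU^2Y^T-XUVY^T-YUVX^T.\end{aligned}$$

Subtracting and rearranging, we get

$$\begin{aligned}XQY^T+YQX^T={}&\ell^2\big[W-(K-A)(K-A)^T\big]\\&+X(V^2-W)X^T+Y(U^2-W)Y^T.\end{aligned}\tag{2.11}$$

The first term on the right is positive semidefinite, because $(K-A)(K-A)^T=F\Delta\Delta^TF^T\preceq W$. So are the other two, by (2.1).

Let $C=K-\frac{a+b}2I$. Then $X=\frac\ell2I+C$ and $Y=\frac\ell2I-C$, so the left-hand side of (2.11) equals $\frac{\ell^2}2Q-2CQC^T$. Hence $CQC^T\preceq\frac{\ell^2}4Q$, that is, $\|Q^{-1/2}CQ^{1/2}\|\le\ell/2$. This is (2.9).

Let $t\in\{a,b\}$. Since $\phi(t)=1$, there is a unit vector $r_0$ such that $u=(A-tI)^{-1}Fr_0$ has norm $1/M$. The matrix $\Delta=r_0u^T/\|u\|^2$ has norm $M$, and $K_t=A-F\Delta$ satisfies $K_tu=Au-Fr_0=tu$.

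It remains to prove (2.10). By (2.1), $Q\preceq UV+U^2=\ell U$, and likewise $Q\preceq\ell V$. Adding these inequalities gives $Q\preceq\frac{\ell^2}2I$. By (2.2), the eigenvalues of $U$ lie in $[\omega,\ell-\omega]$. Thus $UV\succeq\omega(\ell-\omega)I$ and $Q\succeq\omega\ell I$. The condition number of $Q$ is therefore at most $\ell/(2\omega)=\kappa^2$. $\square$

**Proof of Theorem 2.3:** (i) By (2.6) and (2.9),

$$\Big\|e+\Big(\rho+\frac{a+b}2\Big)v\Big\|_*\le\frac{b-a}2\|v\|_*.\tag{2.12}$$

After squaring, this reads $\langle e+(\rho+a)v,\ e+(\rho+b)v\rangle_*\le0$. Divide by $(\rho+a)(\rho+b)>0$ and complete the square in $v$. The result is

$$\|v+\theta_+e\|_*\le\theta_-\|e\|_*,\qquad\theta_\pm=\frac12\Big(\frac1{\rho+a}\pm\frac1{\rho+b}\Big).$$

Hence $\|v\|_*\le(\theta_++\theta_-)\|e\|_*=\|e\|_*/(\rho+a)$, and

$$\|e+\sigma v\|_*\le\big(|1-\sigma\theta_+|+\sigma\theta_-\big)\|e\|_*=q(\rho,\sigma)\|e\|_*.\tag{2.13}$$

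(ii) Let $u_t$ be a unit eigenvector of $K_t$ for the eigenvalue $t$. If $e$ is a multiple of $u_t$, then $v=-e/(\rho+t)$ satisfies (2.6).

(iii) Now $a\le-\rho<0$, so $\phi(-\rho)\ge1$. Choose a unit vector $r_0$ such that $u=(A+\rho I)^{-1}Fr_0$ has norm at least $1/M$. Put $\bar v=-(A+\rho I)^{-1}e$. Changing the sign of $r_0$ if necessary, we may assume $u^T\bar v\ge0$.

For $s>0$, the point with gradient $sr_0$ has feasibility error $v=\bar v+su$ by (2.5). Thus $\|v\|\ge s\|u\|\ge s/M$, and the point is admissible. Let $s\to\infty$. $\square$

The next corollary relates $a$ and $b$ to the usual data and identifies the best constant step length.

**Corollary 2.6.** *(i) We have*

$$\frac1{\beta_1}+\frac M{\|D\|}\le b\le\frac1{\beta_1}+\frac M{\sqrt{\lambda\beta_1}},\qquad-a\le\min\left\{\frac M{\sqrt{\lambda\beta_1}}-\frac1{\beta_m},\ \frac{M^2}{4\lambda}\right\}.$$

*(ii) For positive $\rho>-a$, the factor $q(\rho,\sigma)$ is smallest at*

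$$\sigma=\frac{2(\rho+a)(\rho+b)}{2\rho+a+b},\qquad\text{where}\qquad q(\rho,\sigma)=\frac{b-a}{2\rho+a+b}<1.$$

**Proof:** (i) The lower bound on $b$ is contained in (2.2). Since $FF^T=ADB^{-2}D^TA\preceq A/\lambda$, we have $\|F\|\le(\lambda\beta_1)^{-1/2}$. The two bounds with square roots now follow from

$$1=\phi(b)\le\frac{M\|F\|}{b-\beta_1^{-1}},\qquad1=\phi(a)\le\frac{M\|F\|}{\beta_m^{-1}-a}.$$

For the last bound, Theorem 2.3(ii) provides an admissible point with $e=-(\rho+a)v\ne0$. By (2.8), $r=Bz-aD^Tv$. Hence

$$a\|v\|^2=z^TBz-r^Tz\ge\lambda\|z\|^2-M\|v\|\,\|z\|\ge-\frac{M^2}{4\lambda}\|v\|^2.$$

(ii) As $0<\theta_-<\theta_+$, the factor in (2.13) is smallest at $\sigma=1/\theta_+$, where it equals $\theta_-/\theta_+$. $\square$

Thus $q(\rho)$ exceeds the factor $1/(1+\rho\beta_1)$ of the exact method for every $M>0$, and tends to it as $M\to0$. Under the condition $\rho\ge M^2/\lambda$ of [3, 4], the corollary gives $q(\rho)\le\max\{1/3,\,b/(\rho+b)\}$.

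The norm $\|\cdot\|_*$ in (2.4) cannot in general be replaced by the Euclidean norm (Example 4.2). For orthonormal constraints, however, we can find the best Euclidean constant that depends only on $\lambda$, $\Lambda$, $M$ and $\rho$. Put $\gamma=(\Lambda+\lambda)/2$, $\vartheta=(\Lambda-\lambda)/2$ and

$$R=\begin{cases}\vartheta+M&\text{if }\vartheta M\le\lambda\Lambda,\\ \gamma\sqrt{1+M^2/(\lambda\Lambda)}&\text{otherwise,}\end{cases}\qquad\bar a=\gamma-R,\qquad\bar b=\gamma+R.$$

**Theorem 2.7.** *Consider the problems (1.1) with $DD^T=I$ and $\lambda I\preceq B\preceq\Lambda I$, and let $\rho>0$. If $\rho>-\bar a$, then every admissible $x$ satisfies*

$$\|\mu+\rho(Dx-d)-\widehat\mu\|\le\max\left\{\frac{|\bar a|}{\rho+\bar a},\ \frac{\bar b}{\rho+\bar b}\right\}\|\mu-\widehat\mu\|.\tag{2.14}$$

*The constant is attained by a problem with $p=2$ and $m=1$. If $\rho\le-\bar a$, no finite constant is valid for this class.*

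**Proof:** Put $y=e+\rho v$. By (2.8) and $\|B-\gamma I\|\le\vartheta$,

$$\|\gamma z+D^Ty\|\le\vartheta\|z\|+M\|v\|.$$

We square this inequality and use $Dz=v$, $DD^T=I$ and $\gamma^2-\vartheta^2=\lambda\Lambda$ to get

$$\|y+\gamma v\|^2\le(\gamma^2+M^2)\|v\|^2+2\vartheta M\|v\|\,\|z\|-\lambda\Lambda\|z\|^2.$$

We know that $\|z\|\ge\|v\|$. Under this restriction the right-hand side is largest at $\|z\|=s\|v\|$, where $s=\max\{1,\vartheta M/(\lambda\Lambda)\}$. Substitution shows that

$$\gamma^2+M^2+2\vartheta Ms-\lambda\Lambda s^2=R^2.\tag{2.15}$$

Hence $\|e+(\rho+\gamma)v\|\le R\|v\|$. This is (2.12) with the Euclidean norm and with $\bar a,\bar b$ in place of $a,b$. The argument that led to (2.13) gives (2.14).

For sharpness, let $t\in\{\bar a,\bar b\}$, and take

$$c=0,\quad d=0,\quad D=(1,0),\quad x=(1,\sqrt{s^2-1})^T,\quad w=\gamma x-tD^T.$$

Then $\|x\|=s$, and by (2.15), $\|w\|^2=R^2+\gamma^2(s^2-1)=(\vartheta s+M)^2$. Let $H$ be a reflection, or the identity, such that $Hx=-sw/\|w\|$. The matrix $B=\gamma I+\vartheta H$ is symmetric with eigenvalues in $\{\lambda,\Lambda\}$.

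For $\mu=-(\rho+t)$ we have $v=1$ and $r=w+\vartheta Hx$, so $\|r\|=M$. Thus $x$ is admissible, $\widehat\mu=0$, and the updated multiplier is $-t$. If $\rho>-\bar a$, one of the two values of $t$ gives equality in (2.14).

Finally, in this example (2.6) holds with $K=t$, so $t\in[a,b]$ by (2.9). For $t=\bar a$ this gives $a\le\bar a$, and Theorem 2.3(iii) proves the last assertion. $\square$

## 3 Global Convergence and Growth of the Penalty Parameter

We now let the penalty vary. Theorem 3.2 gives the order of the worst error for a prescribed nondecreasing sequence of penalties greater than $-a$. Corollary 3.3 and Theorem 3.4 concern the penalties that Algorithm 2.1 selects itself.

To obtain lower bounds from every starting point, we show that one admissible step can give the error a component in any prescribed direction.

**Lemma 3.1.** *Let $\rho>0$ and $\mu\in\mathbb R^m$, and let $w\in\mathbb R^m$ be a unit vector. There is an admissible $x$ such that*

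$$|w^T(e+\rho v)|\ge\frac{\omega\rho}{(\rho+b)^2}\|e\|.$$

**Proof:** Put $s=\omega\|e\|/(\rho+b)$, and consider the two points with gradients $r=\pm sD^Tw$. By (2.5), their feasibility errors are $v=(A+\rho I)^{-1}(\pm sw-e)$. By (2.2),

$$\|v\|\ge\frac{\|e\|-s}{\rho+b-\omega}=\frac{\|e\|}{\rho+b},\qquad\|r\|\le s\|D\|=\frac{M\|e\|}{\rho+b}.$$

Both points are therefore admissible. The two values of $w^T(e+\rho v)$ differ by

$$2\rho s\,w^T(A+\rho I)^{-1}w\ge\frac{2\rho s}{\rho+b},$$

so one of them has modulus at least $\rho s/(\rho+b)$. $\square$

**Theorem 3.2.** *Let $\{\rho_k\}$ be any sequence of positive numbers greater than $-a$, and put $P_k=\prod_{j=0}^{k-1}q(\rho_j)$.*

*(i) All sequences generated by Steps 1 and 2 with these penalties satisfy*

$$\|\mu^k-\widehat\mu\|\le\kappa P_k\|\mu^0-\widehat\mu\|,\qquad\|Dx^k-d\|\le\frac{\kappa P_k}{\rho_k+a}\|\mu^0-\widehat\mu\|.\tag{3.1}$$

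*(ii) If $\{\rho_k\}$ is nondecreasing, then for every $\mu^0$ the admissible points $x^k$ can be chosen so that, for all $k$,*

$$\|\mu^k-\widehat\mu\|\ge\chi^2P_k\|\mu^0-\widehat\mu\|,\qquad\chi=\frac{\omega\rho_0(\rho_0+a)}{b(\rho_0+b)^2}.\tag{3.2}$$

**Proof:** (i) Multiply the inequalities (2.4) and then apply (2.10) once.

(ii) The first term in (1.4) is strictly larger than the second exactly when $(b-|a|)\rho<b(|a|-a)$. As $\{\rho_k\}$ is nondecreasing, the indices split into at most two consecutive blocks. On each block, $q(\rho_k)=|t|/(\rho_k+t)$ with a fixed $t\in\{a,b\}$.

Consider a block with first index $i$, and let $w$ be a unit vector with $K_t^Tw=tw$. Choose $x^i$ by Lemma 3.1. We have $q(\rho)\le b/(\rho+a)$, and both $\rho/(\rho+b)$ and $(\rho+a)/(\rho+b)$ increase with $\rho$. Therefore

$$|w^Te^{i+1}|\ge\chi\,q(\rho_i)\|e^i\|.$$

For the other indices $k$ of the block, $K_t+\rho_kI$ is nonsingular by (2.9). Lemma 2.4 allows us to take $v^k=-(K_t+\rho_kI)^{-1}e^k$, and then

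$$w^Te^{k+1}=\frac t{\rho_k+t}\,w^Te^k.$$

Thus $\|e^{k+1}\|\ge\chi(P_{k+1}/P_i)\|e^i\|$ for every $k$ in the block. There are at most two blocks, and $\chi\le1$ because $\omega<b$. This proves (3.2). $\square$

The convergence and the boundedness in the next statement are due to [5]. We include a short proof that also gives the rate. Put $q(\rho)=\infty$ for $\rho\le-a$. We say that iteration $k$ *succeeds* if $\|v^k\|\le\eta_k$, and that it *fails* otherwise.

**Corollary 3.3.** *In every run of Algorithm 2.1 the penalty parameter reaches a final value $\rho_\infty$, and*

$$\|x^k-\widehat x\|+\|\mu^k-\widehat\mu\|=O\big(\min\{\alpha,q(\rho_\infty)\}^k\big).$$

**Proof:** Suppose that infinitely many iterations fail. Then $\rho_k\to\infty$, so $q(\rho_k)\le\alpha/2$ from some index on. Applying (3.1) from that index gives $\|v^k\|=O((\alpha/2)^k)$. Since $\eta_k\ge\alpha^k\eta_0$, all sufficiently late iterations succeed, a contradiction.

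After the last failure, $\|v^k\|\le\eta_k=O(\alpha^k)$. If $\rho_\infty>-a$, then also $\|v^k\|=O(q(\rho_\infty)^k)$ by (3.1). By (2.6), $e^{k+1}=-Kv^k$ for some $K\in\mathcal K$. Since $a+b>0$, inequality (2.9) gives

$$\|e^{k+1}\|_*\le b\|v^k\|_*.\tag{3.3}$$

The assertion follows from (2.7) and (3.3). $\square$

We now ask how large $\rho_\infty$ can be. Fix the problem and the parameters $\eta_0,\alpha,\beta,M,\rho_0$. For $E>0$ let $\overline\rho(E)$ be the supremum of $\rho_\infty$ over all runs with $\|\mu^0-\widehat\mu\|\le E$.

**Theorem 3.4.** *(i) If $\rho_0\le-a$, then $\overline\rho(E)=\infty$ for every $E>0$.*

*(ii) If $\rho_0>-a$, then $\overline\rho(E)$ is finite for every $E>0$. With $\Psi(E)=b\exp\sqrt{2\ln\beta\,\ln E}$,*

$$\liminf_{E\to\infty}\frac{\overline\rho(E)}{\Psi(E)}=\frac1{\sqrt\beta},\qquad\limsup_{E\to\infty}\frac{\overline\rho(E)}{\Psi(E)}=\sqrt\beta.\tag{3.4}$$

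*(iii) We have $\overline\rho(E)=\rho_0$ for some $E>0$ if and only if*

$$\rho_0\ge\frac1\alpha\max\{(1-\alpha)b,\ -(1+\alpha)a\}.\tag{3.5}$$

*In that case one may take $E=\eta_0(\rho_0+a)/\kappa$.*

**Proof:** (i) Fix $n\geq1$. By Theorem 2.3(iii), we can choose $x^0$ so that $\|v^0\|>\eta_0$ and $\|e^1\|$ is as large as we wish. Afterwards use exact minimizers, for which (2.5) gives

$$v^k=-(A+\rho_kI)^{-1}e^k,\qquad e^{k+1}=A(A+\rho_kI)^{-1}e^k.$$

For the penalties $\rho_k=\beta^k\rho_0$, the vectors $v^1,\dots,v^n$ are images of $e^1$ under fixed nonsingular matrices. Their norms all exceed $\eta_0$ if $\|e^1\|$ is large enough. By induction, iterations $0,\dots,n$ then fail and the algorithm does select these penalties. Hence $\overline\rho(E)\ge\beta^n\rho_0$ for every $n$.

(ii) *Upper bound.* By (2.4), (3.3) and (2.10),

$$\|v^{k+1}\|\le\frac{\kappa b}{\rho_{k+1}+a}\|v^k\|.\tag{3.6}$$

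Put $\rho^*=\kappa b/\alpha-a$. By (3.6), if an iteration with $\rho_k\ge\rho^*$ succeeds, then so do all later ones.

Take a run with at least one failure. Let $i,\dots,i+n-1$ be its last maximal string of consecutive failures, so that $\rho_\infty=\beta^n\rho_i$. We apply (3.1) from the index $i$. Since $\rho_i\ge\rho_0$ and $q$ is decreasing,

$$\eta_i<\|v^{i+n-1}\|\le\kappa T_n\|e^i\|,\qquad T_n=\frac1{\beta^{n-1}\rho_0+a}\prod_{j=0}^{n-2}q(\beta^j\rho_0).\tag{3.7}$$

Note that $T_n\to0$. There are two cases.

If $i\ge1$, then iteration $i-1$ succeeded and iteration $i$ failed. Thus $\rho_i=\rho_{i-1}<\rho^*$. Also $\|e^i\|\le\kappa b\eta_{i-1}=\kappa b\eta_i/\alpha$ by (3.3). Now (3.7) gives $T_n>\alpha/(\kappa^2b)$. In this case $n$ and $\rho_\infty$ are bounded independently of the run and of $E$.

If $i=0$, then $\rho_\infty=\beta^n\rho_0$ and

$$\kappa E\,T_n>\eta_0.\tag{3.8}$$

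The two cases show that $\overline\rho(E)=\beta^N\rho_0$ for a finite integer $N=N(E)$, and this value is attained by some run.

*Lower bound.* Take $e^0=Eu_b$ and $v^k=-e^k/(\rho_k+b)$, as in Theorem 2.3(ii). For the penalties $\rho_k=\beta^k\rho_0$ this gives $\|v^{n-1}\|=E\,T_n'$, where

$$T_n'=\frac1b\prod_{j=0}^{n-1}\frac b{\beta^j\rho_0+b}.$$

The numbers $T'_n$ decrease. Hence the first $n$ iterations fail whenever $E\,T_n'>\eta_0$. It follows that $N(E)\to\infty$ as $E\to\infty$, and that

$$E\,T'_{N+1}\le\eta_0.\tag{3.9}$$

In particular, for large $E$ a run that attains $\overline\rho(E)$ has $i=0$, so (3.8) holds with $n=N$.

*Asymptotics.* For large $\rho$ we have $q(\rho)=b/(\rho+b)$, because $|a|<b$. Since $\sum_j\beta^{-j}<\infty$, both $T_n$ and $T'_n$ lie between two positive constant multiples of

$$\prod_{j=0}^{n-1}\frac b{\beta^j\rho_0}=\Big(\frac b{\rho_0}\Big)^n\beta^{-n(n-1)/2}.$$

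With $\nu_n=n+\log_\beta(\rho_0/b)-\frac12$, this product equals $\beta^{(\nu_0^2-\nu_n^2)/2}$. Put $\xi=\sqrt{2\log_\beta E}$. Then (3.8) and (3.9) give

$$\nu_N^2\le\xi^2+O(1),\qquad(\nu_N+1)^2\ge\xi^2-O(1).$$

As $\nu_N\to\infty$, we conclude that

$$\xi-1-o(1)\le\nu_N\le\xi+o(1).\tag{3.10}$$

Since $\Psi(E)=b\beta^\xi$,

$$\log_\beta\frac{\overline\rho(E)}{\Psi(E)}=\nu_N+\frac12-\xi.$$

By (3.10), all limit points of this quantity lie in $[-\frac12,\frac12]$. Now fix $\varepsilon\in(0,1)$ and choose $E$ so that $\xi=\nu_n+\varepsilon$. For large $n$, (3.10) forces $N=n$, and the quantity equals $\frac12-\varepsilon$. This proves (3.4).

(iii) By (1.4), condition (3.5) is equivalent to $q(\rho_0)\le\alpha$. Suppose that it holds and that $E=\eta_0(\rho_0+a)/\kappa$. Then (3.1) shows by induction that $\rho_k=\rho_0$ and $\|v^k\|\le\alpha^k\eta_0=\eta_k$ for all $k$.

Conversely, let $q(\rho_0)>\alpha$. By (i), we may assume $\rho_0>-a$. For any $E>0$, Theorem 2.3(ii) provides a run with $\|e^0\|=E$ in which $\|v^k\|=q(\rho_0)^k\|v^0\|>0$ as long as the penalty is unchanged. This eventually exceeds $\alpha^k\eta_0$, so some iteration fails. $\square$

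The dependence on $E$ comes from the absolute tolerances $\eta_k$. Suppose that Step 3 is replaced by a ratio test in the manner of Powell [16], which multiplies $\rho_k$ by $\beta$ only when $k\ge1$ and $\|v^k\|>\alpha\|v^{k-1}\|$. Inequality (3.6) requires only $\rho_{k+1}>-a$. It then gives $\rho_k\le\max\{\rho_0,\beta\rho^*\}$ for every $\rho_0>0$ and every $\mu^0$.

## 4 Numerical examples

The numbers in this section are evaluations of closed formulas. No computer experiments are reported.

**Example 4.1.** A comparison with [5] needs some care. In the version cited below, Theorem 2.3 asserts the factor $\tau\rho/(\rho-\tau)+1/(1+\rho\beta_1)$ whenever $0\le\tau<\rho$ and

$$\|D\|\,\|B^{-1}\|\,\|r\|\le\tau(\rho+\beta_m^{-1})(\beta_1+\rho^{-1})\|v\|.$$

Take $B=D=1$, $c=d=0$, $\rho=120$, $\mu=-21$ and $x=1$. Then $r=100$, and the hypothesis holds with $\tau=1$. The asserted factor is below $1.02$, but the updated multiplier is $99$, while $\widehat\mu=0$.

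The cause is a factor $\rho+\beta_m^{-1}$ that is lost between formulas (2.26) and (2.18) of [5]. When it is restored, the argument of [5] gives under (1.2) the Euclidean factor

$$\frac1{1+\rho\beta_1}+\frac{\rho\beta_m}{1+\rho\beta_m}\cdot\frac{M'}{1+\rho\beta_1-M'},\qquad M'=M\|D\|\,\|B^{-1}\|<1+\rho\beta_1.\tag{4.1}$$

We have not been able to compare (4.1) with the text of the corrigendum [6]. By Theorem 2.3(ii), however, every valid factor is at least $q(\rho)$.

For the class of Theorem 2.7 and large $\rho$, the worst value of (4.1) behaves like $(\Lambda+M\Lambda/\lambda)/\rho$. By Corollary 2.6, the corresponding numerator $b$ is at most $\Lambda+M\sqrt{\Lambda/\lambda}$. The condition number of $B$ is thus replaced by its square root. Table 1 compares the two Euclidean estimates, with $\beta_1=1$ and $\beta_m=\|B^{-1}\|=100$ in (4.1).

*Table 1. One-step factors for $DD^T=I$, $\lambda=0.01$, $\Lambda=1$. Each entry gives the optimal factor (2.14), followed by (4.1) in parentheses.*

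| $\rho$ | $M=0.1$ | $M=10$ | $M=1000$ |
|---|---|---|---|
| 1E3 | 1.22E−3 (1.11E−2) | 5.26E−2 (1.00E3) | $\infty$ (not applicable) |
| 1E5 | 1.22E−5 (1.10E−4) | 5.10E−4 (1.01E−2) | 5.32E−2 (1.00E5) |
| 1E7 | 1.22E−7 (1.10E−6) | 5.10E−6 (1.00E−4) | 5.05E−4 (1.01E−2) |

**Example 4.2.** Let $M=1$, $B=\operatorname{diag}(7,1/49)$ and $D=\operatorname{diag}(1,1/7)$. Then $A=\operatorname{diag}(7,1)$, $F=\operatorname{diag}(1,7)$, $a=-6$ and $b=8$. Hence $\rho\,q(\rho)\to8$ as $\rho\to\infty$.

For $y=(1,1)^T/\sqrt2$ we have $\|Ay\|=\|F^Ty\|=5$. Choose an orthogonal $\Delta$ with $\Delta^TF^Ty=-Ay$. Then $K=A-F\Delta\in\mathcal K$ and $\|K\|\ge\|K^Ty\|=10$. By Lemma 2.4, an admissible step can map $e$ to $K(K+\rho I)^{-1}e$. The best Euclidean one-step factor is therefore at least $(10+o(1))/\rho$, and no Euclidean one-step estimate can yield the exact rate for large $\rho$.

## 5 Conclusions

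For strictly convex quadratic programs with independent equality constraints, the test (1.2) has a simple effect on the worst case. The classical formula for the rate remains valid for $\rho>-a$ once the spectral interval $[\beta_m^{-1},\beta_1^{-1}]$ is widened to $[a,b]$. The same two numbers determine the best constant step length, the order of the worst error under nondecreasing penalties, and the asymptotic size of the largest penalty that Algorithm 2.1 can reach.

Our lower bounds range over all points allowed by Step 1. We do not know how closely warm-started conjugate gradients can approach them. The proof of Lemma 2.5 uses a fixed symmetric matrix $A$, and we leave open whether it has an equally precise counterpart for problems with bound constraints.

## References

[1] D. P. Bertsekas, Combined primal-dual and penalty methods for constrained minimization, *SIAM Journal on Control* **13** (1975) 521-544.

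[2] D. P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, New York (1982).

[3] Z. Dostál, Semi-monotonic inexact augmented Lagrangians for quadratic programming with equality constraints, *Optimization Methods and Software* **20** (2005) 715-727.

[4] Z. Dostál, *Optimal Quadratic Programming Algorithms, with Applications to Variational Inequalities*, Springer, New York (2009).

[5] Z. Dostál, A. Friedlander, S. A. Santos, Augmented Lagrangians with adaptive precision control for quadratic programming with equality constraints, *Computational Optimization and Applications* **14** (1999) 37-53. Statements and formula numbers are quoted from the report version dated January 9, 2001.

[6] Z. Dostál, A. Friedlander, S. A. Santos, K. Alesawi, Augmented Lagrangians with adaptive precision control for quadratic programming with equality constraints: corrigendum and addendum, *Computational Optimization and Applications* **23** (2002) 127-133.

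[7] Z. Dostál, D. Horák, P. Vodstrčil, On R-linear convergence of semi-monotonic inexact augmented Lagrangians for saddle point problems, *Computational Optimization and Applications* **58** (2014) 87-103.

[8] J. Eckstein, P. J. S. Silva, A practical relative error criterion for augmented Lagrangians, *Mathematical Programming* **141** (2013) 319-348.

[9] P. E. Farrell, M. Neilan, C. Parker, L. R. Scott, On the convergence of iterated penalty methods for structure-preserving discretizations of saddle point problems, arXiv:2605.27069 (2026).

[10] W. W. Hager, Analysis and implementation of a dual algorithm for constrained optimization, *JOTA* **79** (1993) 427-462.

[11] M. R. Hestenes, Multiplier and gradient methods, *JOTA* **4** (1969) 303-320.

[12] P. P. Khargonekar, I. R. Petersen, K. Zhou, Robust stabilization of uncertain linear systems: quadratic stabilizability and $H^\infty$ control theory, *IEEE Transactions on Automatic Control* **35** (1990) 356-361.

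[13] B. W. Kort, D. P. Bertsekas, Combined primal-dual and penalty methods for convex programming, *SIAM Journal on Control and Optimization* **14** (1976) 268-294.

[14] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM Journal on Optimization* **26** (2016) 57-95.

[15] C. Lidström, A. Rantzer, Optimal distributed H-infinity state feedback for systems with symmetric and Hurwitz state matrix, arXiv:1510.00070 (2015).

[16] M. J. D. Powell, A method for nonlinear constraints in minimization problems, in *Optimization*, ed. R. Fletcher, Academic Press, New York (1969) 283-298.

[17] R. T. Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming, *Mathematics of Operations Research* **1** (1976) 97-116.

[18] X.-Y. Zhao, L. Chen, On the linear and asymptotically superlinear convergence rates of the augmented Lagrangian method with a practical relative error criterion, arXiv:1910.06937 (2019).
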